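\documentclass[11pt,a4paper]{article}
\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[most]{tcolorbox}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtcolorbox{mybox}[1]{colback=white,colframe=black,coltitle=black,
  fonttitle=\bfseries,attach title to upper,after title={:\ },
  sharp corners,boxrule=0.5pt,title={#1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\sign}{sign}

\title{\textbf{Adaptive Gradient Descent with self-tuned slack:\\
linear convergence on sharp nonsmooth convex problems without function values}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kagawa and Yamashita enlarged the safeguarding stepsize interval of Adaptive Gradient Descent (AdGD) by a summable slack $\gamma_k$.
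We put the slack into both ends of the interval and apply the method to composite convex problems that have a solution, with no smoothness assumption.
A prescribed positive, nonincreasing, summable slack solves all such problems if and only if $\sum_k\sqrt{\gamma_k}=\infty$, and no such slack gives linear convergence on all sharp problems.
Our main result is a rule that tunes the slack during the run.
It uses one exact subgradient per iteration and no function values, line search or problem constants.
The iterates converge for every choice of stepsizes in the resulting interval, including the projected Barzilai--Borwein stepsize.
On a sharp problem with condition number $\kappa$, all iterates are within $\eta$ of their limit after $O(\kappa^2\log(1/\eta))$ iterations, apart from an additive term independent of $\eta$ and a logarithmic dependence on the initial data.
This is the order attained by Polyak's stepsize, which needs the optimal value.
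The same rule converges linearly on smooth problems with quadratic growth.
Under H\"older smoothness and growth, its best iterate attains the standard nonaccelerated rates up to logarithmic factors.
\end{abstract}

\section{Introduction}
Many problems in statistics and machine learning ask for the minimum of a convex function $f$ that is not differentiable.
The simplest method for them is the iteration
\[
x^{k+1}=x^k-t_kg^k,\qquad g^k\in\partial f(x^k),
\]
whose speed is decided by the stepsize $t_k$.
A good test for a stepsize rule is the class of \emph{sharp} functions, which satisfy $f(x)-f_*\geq\mu\dist(x,X^*)$, where $f_*$ is the optimal value and $X^*$ is the solution set.
If the subgradients have norm at most $G$ and $\kappa=G/\mu$, well-chosen stepsizes reach distance $\eta$ from $X^*$ in $O(\kappa^2\log(1/\eta))$ iterations.
The known ways of choosing them each have a cost.

The first way is to prescribe the stepsizes.
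Slowly diminishing stepsizes need no information, but they converge sublinearly.
Geometrically decreasing stepsizes converge linearly when they are tuned to $\kappa$ and to the initial distance \cite{Goffin}, and they can stall otherwise.
An unknown $\kappa$ can be handled by repeating a schedule with longer stages \cite{YangLin,JM}, given a bound on the initial gap or on the domain.

The second way is Polyak's stepsize \cite{Polyak}.
It adapts to $\kappa$, but it needs function values and $f_*$ itself.

The third way is to restart a method under several guesses of the unknown constants \cite{RdA,RG,ACN,WG}.
Such schemes are very general and also apply to accelerated methods.
They compare function values across runs, and the search multiplies the cost by an extra factor.

For smooth problems, Adaptive Gradient Descent (AdGD) \cite{MM20,MM24,LTSP} avoids these costs by computing $t_k$ from the last two gradients.
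It also serves as a safeguard for the Barzilai--Borwein (BB) stepsize \cite{BB,OT}.
Its theory extends to locally $\nu$-H\"older gradients with the rate $O(k^{-\nu})$ \cite{OLLTP}, which gives nothing in the nonsmooth case $\nu=0$.
Kagawa and Yamashita \cite{KY} added a summable slack $\gamma_k$ to the safeguard so that BB stepsizes are accepted more often.
They compared four slack sequences numerically and left nondifferentiable functions as future work.

The purpose of this paper is to show that the choice of the slack settles the nondifferentiable convex case.
We allow an additional convex term that is handled by its proximal operator, and we assume that a solution exists.
We obtain the following results.
\begin{itemize}
\item A prescribed positive, nonincreasing, summable slack solves every such problem exactly when $\sum_k\sqrt{\gamma_k}=\infty$.
None of these sequences gives linear convergence from all starting points on the sharp function $|x_1|+|x_2|/5$ (Theorems \ref{thm:fixed} and \ref{thm:limit}).
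\item With a self-tuned slack, the iterates converge on every such problem.
On sharp problems, all iterates with
\[
k\geq CK\left(\log\frac R\eta+\log^5\frac{2KR}{r}\right)
\]
are within $\eta$ of the limit (Theorem \ref{thm:main}).
Here $R$ measures the initial error, $r$ is the length of the first step, and $K$ is the largest of $1$, $4\kappa^2$ and $\log_2(R/(2Gt_0))$.
The constant $C$ depends only on a parameter $\delta$ that sets the width of the interval.
\item The same theorem gives linear convergence on smooth problems with quadratic growth.
For the best iterate, it gives the nonaccelerated rates under H\"older smoothness and growth up to logarithmic factors.
\end{itemize}
To our knowledge, no earlier stepsize rule attains the order $\kappa^2\log(1/\eta)$ on sharp problems without function values and problem constants.

In Section 2 we recall AdGD and its safeguarding interval.
Section 3 extends the interval to nonsmooth problems and determines what a prescribed slack can do.
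Section 4 introduces the self-tuned slack and proves the main theorem.
Section 5 specializes it to standard problem classes, and Section 6 discusses its limitations.

\section{Adaptive Gradient Descent}
In this section $f\colon\mathbb R^d\to\mathbb R$ is convex and differentiable, and $g^k=\nabla f(x^k)$.
Throughout the paper we write
\[
s^k=x^k-x^{k-1},\qquad y^k=g^k-g^{k-1},\qquad \theta_k=\frac{t_k}{t_{k-1}}\qquad(k\geq1),
\]
and we set $\theta_0=0$.
AdGD takes
\[
t_k=\min\left\{\sqrt{1+\theta_{k-1}}\,t_{k-1},\ c\,\frac{\|s^k\|}{\|y^k\|}\right\},
\]
with $c=1/2$ in \cite{MM20} and $c=1/\sqrt2$ in \cite{MM24}.
The first term limits the growth of the stepsize, and the second follows the observed curvature.
In \cite{KY} this value is replaced by an interval.

\begin{mybox}{Safeguarding interval of Kagawa and Yamashita}
For $\delta\in(0,1)$ and a summable sequence $\gamma_k\geq0$, choose $t_k$ between
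\[
\min\left\{\sqrt{1+\theta_{k-1}}\,t_{k-1},\ \frac{\delta\|s^k\|}{\sqrt2\,\|y^k\|}\right\}
\quad\text{and}\quad
\min\left\{\sqrt{1+\theta_{k-1}}\,t_{k-1},\ \frac{\sqrt{\|s^k\|^2+\gamma_k}}{\sqrt2\,\|y^k\|}\right\}.
\]
\end{mybox}

\begin{theorem}[\cite{KY}, Theorem 3]
If $f$ is convex, has a minimizer and has a locally Lipschitz gradient, then the iterates are bounded and all their accumulation points are minimizers.\qed
\end{theorem}

When an iterate crosses a kink, $\|y^k\|$ stays large however short the step was.
The curvature term then shrinks at every crossing, and the method can stall.
The slack prevents this, provided that it also enters the lower end of the interval.

\section{Extension of the Stepsize Interval to Nonsmooth Problems}
From now on we consider
\begin{equation}\label{problem}
\min_{x\in\mathbb R^d}F(x)=f(x)+\varphi(x),
\end{equation}
where $f\colon\mathbb R^d\to\mathbb R$ is convex, $\varphi$ is proper, closed and convex, and the solution set $X^*$ is nonempty.
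These are standing assumptions.
Starting from $x^0\in\operatorname{dom}\varphi$ and $t_0>0$, we iterate
\begin{equation}\label{iteration}
x^{k+1}=\prox_{t_k\varphi}(x^k-t_kg^k),
\end{equation}
where $g^k\in\partial f(x^k)$ is arbitrary.
If $s^k=0$, then $x^k$ is a solution and the method stops, so we assume that $s^k\neq0$ for all $k$.

\subsection{Stepsize Interval Guaranteeing Convergence without Smoothness}

\begin{mybox}{Safeguarding interval for nonsmooth problems}
Fix $c\in(0,1/\sqrt2]$ and $\delta\in(0,1]$. For $k\geq1$ and $\gamma_k\geq0$, let
\begin{gather}
\alpha_k=\sqrt{1+\theta_{k-1}}\,t_{k-1},\qquad
\beta_k=c\,\frac{\sqrt{\|s^k\|^2+\gamma_k}}{\|y^k\|},\nonumber\\
l_k=\min\{\alpha_k,\delta\beta_k\},\qquad u_k=\min\{\alpha_k,\beta_k\},\qquad t_k\in[l_k,u_k],\label{interval}
\end{gather}
where $\beta_k=+\infty$ if $y^k=0$.
\end{mybox}

For $c=1/\sqrt2$, the upper end is that of \cite{KY}.
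Our results hold for every choice of $t_k$ in \eqref{interval}.
Two examples are $t_k=u_k$ and the projection of the BB stepsize $\langle s^k,y^k\rangle/\|y^k\|^2$ onto $[l_k,u_k]$.
Since $\theta_k\leq\sqrt{1+\theta_{k-1}}$, induction gives
\begin{equation}\label{theta}
\theta_k\leq\lambda:=\frac{1+\sqrt5}{2}<2.
\end{equation}

Let $F_*$ be the optimal value, $E_k=F(x^k)-F_*$ and $D_k=\dist(x^k,X^*)$.
Define the computable quantities
\[
q_0=\|s^1\|^2,\qquad p^k=y^k-\frac{s^k}{t_{k-1}},\qquad q_k=t_k^2\|p^k\|^2\quad(k\geq1).
\]
For $\varphi=0$ they are simply $p^k=g^k$ and $q_k=\|s^{k+1}\|^2$.
Lemma \ref{lem:basic} in the appendix shows that, for $k\geq1$ and $z\in X^*$,
\begin{align}
\|x^{k+1}-z\|^2&\leq\|x^k-z\|^2-2t_kE_k+q_k,\label{basic1}\\
\|s^k\|^2&\leq q_{k-1},\label{basic2}\\
q_k&\leq t_k^2\|y^k\|^2+t_k\theta_k(E_{k-1}-E_k).\label{basic3}
\end{align}
We use the potential
\[
V_k(z)=\|x^k-z\|^2+q_{k-1}+2t_{k-1}(1+\theta_{k-1})E_{k-1},\qquad V_k=\min_{z\in X^*}V_k(z).
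\]
Let $x^*$ be the projection of $x^1$ onto $X^*$, and put
\[
r=\|x^1-x^0\|,\qquad R^2=V_1=D_1^2+r^2+2t_0E_0.
\]
Note that $r\leq R$ and $\|x^0-x^*\|\leq\sqrt2R$.

We begin with the energy estimate of \cite{MM24,KY}, which needs no differentiability.

\begin{lemma}\label{lem:energy}
Let $w_k=t_k(1+\theta_k)-t_{k+1}\theta_{k+1}$. Then $w_k\geq0$, and for $k\geq1$ and $z\in X^*$,
\begin{equation}\label{energy}
V_{k+1}(z)+(1-2c^2)q_{k-1}+2w_{k-1}E_{k-1}\leq V_k(z)+2c^2\gamma_k.
\end{equation}
Consequently,
\begin{equation}\label{best}
\min_{0\leq k\leq T}E_k\leq\frac{R^2+2c^2\sum_{k=1}^T\gamma_k}{2\sum_{k=0}^Tt_k}.
\end{equation}
If $c<1/\sqrt2$ and $\sum_k\gamma_k<\infty$, then $\sum_kt_kE_k<\infty$.
If, in addition, $\liminf_kE_k=0$, then $\{x^k\}$ converges to a solution.
\end{lemma}
\begin{proof}
The inequality $w_k\geq0$ is equivalent to $t_{k+1}\leq\alpha_{k+1}$.
From $t_k\leq\beta_k$, \eqref{basic2} and \eqref{basic3},
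\[
q_k\leq c^2(q_{k-1}+\gamma_k)+t_k\theta_k(E_{k-1}-E_k).
\]
Adding twice this inequality to \eqref{basic1} gives \eqref{energy}.
Summation of \eqref{energy} with $z=x^*$ yields
\[
2t_T(1+\theta_T)E_T+2\sum_{k=0}^{T-1}w_kE_k\leq R^2+2c^2\sum_{k=1}^T\gamma_k.
\]
The coefficients on the left add up to $2\sum_{k=0}^Tt_k$, which proves \eqref{best}.

If $c<1/\sqrt2$ and the slack is summable, \eqref{energy} gives $\sum_kq_k<\infty$.
Then \eqref{basic1} shows that $\sum_kt_kE_k<\infty$ and that $\|x^k-z\|$ converges for every $z\in X^*$.
If $\liminf_kE_k=0$, lower semicontinuity of $F$ provides an accumulation point $z\in X^*$.
For this $z$, the limit of $\|x^k-z\|$ is zero.
\end{proof}

Next we bound the stepsize from below.
A \emph{modulus} on a set $B$ is a nondecreasing function $\omega\colon(0,\infty)\to(0,\infty)$ such that $h/\omega(h)$ is nondecreasing and
\[
\|g-g'\|\leq\omega(\|x-x'\|)\qquad\text{for distinct }x,x'\in B,\ g\in\partial f(x),\ g'\in\partial f(x').
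\]
On a bounded set the subgradients are bounded by some $G>0$, so $\omega\equiv2G$ is always a modulus there.
A $\nu$-H\"older gradient gives $\omega(h)=Hh^\nu$.
The modulus is used only in the analysis. Put
\[
\tau(\gamma)=c\delta\,\frac{\sqrt\gamma}{\omega(\sqrt\gamma)}.
\]

\begin{lemma}\label{lem:step}
Let $\gamma_k>0$ for all $k$, and let $\omega$ be a modulus on a set that contains the iterates. Then
$t_k\geq\min\{t_0,\tau(\gamma_1),\dots,\tau(\gamma_k)\}$.
If $\gamma_k\leq2\gamma_{k-1}$ for all $k\geq2$, then also
\begin{equation}\label{track}
t_k\geq\min\left\{2^{(k-1)/2}t_0,\ \frac{\tau(\gamma_k)}{\sqrt2}\right\}.
\end{equation}
\end{lemma}
\begin{proof}
With $h=\max\{\|s^k\|,\sqrt{\gamma_k}\}$ we have $\delta\beta_k\geq c\delta h/\omega(h)\geq\tau(\gamma_k)$.
There are two cases.
\begin{description}
\item[(Case 1)] If $\alpha_k\leq\delta\beta_k$, then $t_k=\alpha_k\geq t_{k-1}$. Hence $\theta_k\geq1$ and $\alpha_{k+1}\geq\sqrt2\,t_k$.
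\item[(Case 2)] Otherwise $t_k\geq\delta\beta_k\geq\tau(\gamma_k)$.
\end{description}
The first claim follows by induction.
If all of $1,\dots,k$ are in Case 1, then $t_k\geq2^{(k-1)/2}t_0$.
Otherwise let $i\leq k$ be the last index in Case 2, so that $t_k\geq2^{(k-i-1)/2}\tau(\gamma_i)$.
The function $\tau$ is nondecreasing and satisfies $\tau(2\gamma)\leq\sqrt2\,\tau(\gamma)$.
Thus $\tau(\gamma_k)\leq2^{(k-i)/2}\tau(\gamma_i)$, and \eqref{track} follows.
\end{proof}

The two lemmas give the result for a prescribed slack.

\begin{theorem}\label{thm:fixed}
Let $\{\gamma_k\}$ be positive and nonincreasing with finite sum $\Gamma$, and let $t_k$ satisfy \eqref{interval}.
Then the iterates stay in the closed ball of radius $\sqrt{2R^2+\Gamma}$ about $x^*$.
For every modulus on this ball,
\[
\min_{0\leq k\leq T}E_k\leq\frac{R^2+\Gamma}{2\sum_{k=1}^T\min\{t_0,\tau(\gamma_k)\}}.
\]
If $\sum_k\sqrt{\gamma_k}=\infty$, the left side tends to zero.
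If also $c<1/\sqrt2$, then $\{x^k\}$ converges to a solution.
\end{theorem}
\begin{proof}
The ball comes from \eqref{energy}, and the estimate from \eqref{best} and Lemma \ref{lem:step}.
Taking $\omega\equiv2G$ shows that $\sum_k\sqrt{\gamma_k}=\infty$ implies $\sum_kt_k=\infty$.
For $c<1/\sqrt2$ we have $\sum_kt_kE_k<\infty$, so $\liminf_kE_k=0$ and Lemma \ref{lem:energy} applies.
\end{proof}

For example, $\gamma_k=1/(k\log^2(k+1))$ gives the rate $O(T^{-(1+\nu)/2}\log^{1-\nu}T)$ for all $\nu\in[0,1]$ at once.
For $\nu<1$ this improves the bound $O(T^{-\nu})$ known without slack \cite{OLLTP}.
The slack here plays the role of the accuracy tolerance in the universal methods of \cite{Nesterov,LiLan}.
AdaGrad-type methods that adapt to $\nu$ are studied in \cite{BSP,WY}.

\subsection{Limits of a Prescribed Slack}
The condition $\sum_k\sqrt{\gamma_k}=\infty$ is also necessary, and it excludes linear convergence.
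Both facts appear on one sharp function of two variables.

\begin{theorem}\label{thm:limit}
Let $\varphi=0$ and $f(x)=|x_1|+|x_2|/5$, and use the subgradient $(\sign x_1,\frac15\sign x_2)$ with $\sign0=1$.
\begin{enumerate}
\item[(a)] Let $\gamma_k\geq0$ and $\sigma:=t_0+\sum_{k\geq1}\sqrt{\gamma_k}<\infty$.
If $x^0=(0,\zeta)$ with $\zeta>8\sigma$, then all stepsizes $0<t_k\leq u_k$ give $f(x^k)\geq(\zeta-8\sigma)/5$ for every $k$.
\item[(b)] Let $\{\gamma_k\}$ be nonincreasing with $\sum_k\sqrt{\gamma_k}=\infty$.
Then $\sum_k\|x^k\|=\infty$ for every starting point and all stepsizes satisfying \eqref{interval}.
In particular, the iterates do not converge linearly to the solution.
\end{enumerate}
\end{theorem}

The proof is in Appendix B.
Part (a) covers AdGD as stated in Section 2, and the slacks proportional to $k^{-3}$ and $(3/4)^k$ that were tested in \cite{KY}.

\section{Combination with a Self-Tuned Slack}
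The slack must stay large far from the solutions and decrease quickly near them.
We tell the two situations apart by the movement of the iterates.
Suppose that a total slack $\rho^2$ is spread over $N$ iterations.
If the potential is of order $\rho^2$, the iterates move by $O(\rho)$.
Conversely, a movement of $O(\rho)$ proves that the potential has become of order $\rho^2$, but only if $N$ exceeds an unknown condition number.
We therefore work with a guess $n$ of this number and insert longer blocks from time to time.
They take a bounded fraction of the iterations and expose a wrong guess.

Displacement has been used to control stepsizes in evolution strategies \cite{HO} and in stochastic gradient descent \cite{PDF}.
The idea of taking the overall scale from the distance already travelled comes from \cite{IHC}.

\subsection{The Slack Rule}
For $1\leq a\leq b$ define the computable quantities
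\[
S(a,b)=\|x^b-x^a\|^2+\sum_{k=a}^{b-1}q_k,\qquad M_k=\max\{r^2,S(1,1),\dots,S(1,k)\}.
\]
A \emph{block} of radius $\rho$ and length $N$ is a run of iterations $a\leq k<b$ with
\[
\gamma_k=\min\{2\gamma_{k-1},\ \rho^2/N\},
\]
which ends when the value $\rho^2/N$ has been used $N$ times.
These last $N$ iterations form its \emph{core}, and the earlier ones form its \emph{ramp}.
The slack doubles along the ramp, so the total slack of a block lies between $\rho^2$ and $3\rho^2$.

\begin{mybox}{AdGD with self-tuned slack}
Use \eqref{iteration} and \eqref{interval} with $c=1/2$.
Set $\gamma_0=+\infty$ and $n=1$.
For rounds $j=1,2,\dots$ do the following.
\begin{enumerate}
\item Let $M$ be the current value of $M_k$.
In this round, a block of \emph{level} $m$ has radius $2^{-m}\sqrt M/(4j)$.
Let $m_0$ be the largest level of an earlier calm block (see step 3) of length at least $n$, or $0$ if there is none.
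\item \emph{Opening.} Run a block of level $m_0$ and length $nj^4$.
If $M_b>2M$ at its end $b$, go to the next round.
\item \emph{Sweep.} For $i=1,2,\dots$, run a block of level $m_0+i$.
Its length is $ni$ if $i$ is a power of two, and $n$ otherwise.
Call it \emph{calm} if $S(a,b)\leq20\rho^2$, where $\rho$ is its radius.
At the first block that is not calm, double $n$ and go to the next round.
\end{enumerate}
\end{mybox}

The rule only selects $\gamma_k$.
The iterate and the stepsize are never reset, and each iteration uses one subgradient and one proximal step.

Since $n$ never decreases, the definition of $m_0$ has two consequences.
\begin{description}
\item[(P1)] After a calm block of level $m$ and length $N$, all blocks have level at least $m$ as long as $n\leq N$.
\item[(P2)] The level increases by at most one from a block to the next.
\end{description}
To see (P2) at the start of a round, consider the calm block that defines $m_0$.
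Either it belongs to the preceding round, or it was already a candidate when that round began.
In both cases its level is at most that of the last block.

\subsection{Convergence Analysis}
We first check that the rule produces a summable slack.

\begin{lemma}\label{lem:bounded}
For $1\leq a\leq b$,
\begin{equation}\label{size}
V_b\leq V_a+\frac12\sum_{k=a}^{b-1}\gamma_k,\qquad S(a,b)\leq4V_a+\sum_{k=a}^{b-1}\gamma_k.
\end{equation}
The blocks of level at least $m$ that begin no later than iteration $k$ have total slack at most $4^{-m}M_k/2$.
Moreover, $M_k\leq8R^2$, $\sum_{k\geq1}\gamma_k\leq4R^2$, every block of level $m$ has radius at most $2^{-m}R$, and all iterates lie in the closed ball $B=B(x^*,2R)$.
\end{lemma}
\begin{proof}
Let $z$ be the projection of $x^a$ onto $X^*$, and sum \eqref{energy} over $a\leq k<b$.
This gives the first inequality in \eqref{size}.
Since $V_b(z)\geq\|x^b-z\|^2+q_{b-1}$, it also gives
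\[
2\|x^b-z\|^2+\sum_{k=a}^{b-1}q_k\leq2V_a+\sum_{k=a}^{b-1}\gamma_k.
\]
The second inequality now follows from $\|x^b-x^a\|^2\leq2V_a+2\|x^b-z\|^2$.

Each level occurs at most once in a round.
So the blocks of level at least $m$ in round $j$ use slack at most
$3\cdot\frac43\cdot4^{-m}M/(16j^2)$.
We sum over $j$ and use $\pi^2/24<1/2$ to obtain the stated bound.
With $m=0$, \eqref{size} gives $M_k\leq4R^2+M_k/2$, that is, $M_k\leq8R^2$.
This bounds the total slack and the radii.
Finally, \eqref{energy} gives $V_k(x^*)\leq3R^2$.
\end{proof}

Fix a modulus $\omega$ on $B$.
For $\varepsilon\geq0$, we call $K$ a \emph{condition number at accuracy $\varepsilon$} if
\begin{equation}\label{Kmin}
K\geq\max\left\{1,\ \log_2\frac{R}{t_0\,\omega(R)}\right\}
\end{equation}
and every $x\in B$ with $F(x)-F_*>\varepsilon$ satisfies
\begin{equation}\label{cond}
F(x)-F_*\geq\frac{\dist(x,X^*)}{\sqrt K}\ \omega\!\left(\frac{\dist(x,X^*)}{\sqrt K}\right).
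\end{equation}
The right side is at most $2R\,\omega(2R)/\sqrt K$, so such a $K$ exists for every $\varepsilon>0$.
Given $K$, we call an iterate \emph{regular} if it lies in $X^*$ or satisfies \eqref{cond}.

The requirement \eqref{Kmin} only accounts for a very small $t_0$.
For $k\geq3K$ it gives $2^{(k-1)/2}t_0\geq R/\omega(R)$.
Since $\sqrt{\gamma_k}\leq R$, \eqref{track} then yields
\begin{equation}\label{floor}
t_k\geq\frac\delta3\,\frac{\sqrt{\gamma_k}}{\omega(\sqrt{\gamma_k})}\qquad(k\geq3K).
\end{equation}

The next lemma is the key step.
It bounds the potential, which the method cannot observe, in terms of the observed movement.
It assumes nothing about the distance to $X^*$ at the start of the block.

\begin{lemma}\label{lem:certificate}
Let $K$ satisfy \eqref{Kmin}.
Consider a block $a\leq k<b$ of radius $\rho$ and length $N$ whose iterates are regular.
If, for some $A\geq1$,
\[
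S(a,b)\leq A\rho^2\qquad\text{and}\qquad N\geq3000A^2K/\delta^2,
\]
then $V_b\leq\rho^2$ and $\min_{a\leq k<b}E_k\leq\rho\,\omega(R)$.
\end{lemma}
\begin{proof}
Put $h=\rho/\sqrt N$.
Let $I$ be the set of core indices $k\geq3K$, so that $|I|\geq N/2$.
Let $\bar D$ be the mean of $D_k$ over $I$, and let $P=\sum_{k\in I}t_kE_k$.

We first bound $P$ from below.
If $D_k\geq\sqrt Kh$, then \eqref{cond} gives $E_k\geq D_k\,\omega(h)/\sqrt K$.
With \eqref{floor}, this shows that
\[
t_kE_k\geq\frac\delta3\left(\frac{hD_k}{\sqrt K}-h^2\right)\qquad(k\in I),
\]
where the case $D_k<\sqrt Kh$ is trivial.
Because $P\geq0$ and $|I|\geq N/2$,
\begin{equation}\label{Plow}
P\geq\frac\delta6\left(\rho\bar D\sqrt{N/K}-\rho^2\right)\geq9A\rho\bar D-\frac{\rho^2}6.
\end{equation}

For an upper bound, let $z$ be the projection of $x^b$ onto $X^*$.
Sum \eqref{basic1} over the block and use $\|x^a-z\|\leq\|x^a-x^b\|+D_b$ to get
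\[
2P\leq S(a,b)+2\|x^a-x^b\|D_b\leq A\rho^2+2\sqrt A\,\rho D_b.
\]
Inequality \eqref{basic1} also gives $D_b^2\leq D_k^2+A\rho^2$ for each $k\in I$.
Hence $D_b\leq\bar D+\sqrt A\,\rho$, and
\begin{equation}\label{Pup}
P\leq\tfrac32A\rho^2+A\rho\bar D.
\end{equation}
Together, \eqref{Plow} and \eqref{Pup} give $\bar D\leq\rho/4$ and $P\leq2A\rho^2$.

By \eqref{basic1} and \eqref{theta},
\[
V_{k+1}\leq D_k^2+2q_k+4t_kE_k.
\]
Fewer than $|I|/2$ indices in $I$ have $D_k>\rho/2$.
Since $\sum_{k\in I}(2q_k+4t_kE_k)\leq10A\rho^2$, at most $40A\leq|I|/2$ indices in $I$ have $2q_k+4t_kE_k>\rho^2/4$.
So some $k\in I$ has $V_{k+1}\leq\rho^2/2$.
The rest of the core uses slack at most $\rho^2$, and \eqref{size} gives $V_b\leq\rho^2$.

Finally, \eqref{floor} gives
\[
\min_{k\in I}E_k\leq\frac{P}{\sum_{k\in I}t_k}\leq\frac{12A}{\delta\sqrt N}\,\rho\,\omega(h)\leq\rho\,\omega(R).\qedhere
\]
\end{proof}

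We now show that the guess $n$ never becomes much larger than necessary. Put
\[
n_*=3000\cdot96^2\,K/\delta^2,\qquad J=\log_2\frac{2KR}{\delta r}\geq1.
\]

\begin{lemma}\label{lem:guess}
Let $K$ satisfy \eqref{Kmin}.
If $x^1,\dots,x^T$ are regular, then $n<2n_*$ in every round that begins no later than iteration $T$.
\end{lemma}
\begin{proof}
Consider a round $j$ with $n\geq n_*$ that reaches its sweep.
It suffices to show that all blocks of this sweep that end by iteration $T$ are calm.
Let $a\leq k<b$ be the opening, and let $\rho=2^{-m_0}\sqrt{M_a}/(4j)$ be its radius.
We claim that
\begin{equation}\label{opening}
S(a,b)\leq6\cdot4^{-m_0}M_a=96j^2\rho^2.
\end{equation}
\begin{description}
\item[(Case 1)] Let $m_0=0$.
The sweep is run only if $M_b\leq2M_a$.
Hence $S(a,b)\leq2S(1,a)+2S(1,b)\leq6M_a$.
\item[(Case 2)] Let $m_0>0$.
There is an earlier calm block of level $m_0$ and length at least $n\geq n_*$.
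By Lemma \ref{lem:certificate} with $A=20$, the potential at its end is at most $4^{-m_0}M_a/16$.
By (P1) and Lemma \ref{lem:bounded}, the slack used from then until $b$ is at most $4^{-m_0}M_a/2$.
So \eqref{size} gives $V_a\leq\frac5{16}4^{-m_0}M_a$ and $S(a,b)\leq\frac744^{-m_0}M_a$.
\end{description}
This proves \eqref{opening}.
The opening has length $nj^4\geq3000(96j^2)^2K/\delta^2$, so Lemma \ref{lem:certificate} gives $V_b\leq\rho^2$.

The next block has radius $\rho'=\rho/2$.
By \eqref{size}, its value of $S$ is at most $16\rho'^2+3\rho'^2$, so it is calm.
Its length is at least $n_*$, so Lemma \ref{lem:certificate} bounds the potential at its end by $\rho'^2$.
The same argument applies to each later block of the sweep in turn.
\end{proof}

It remains to count the iterations.

\begin{lemma}\label{lem:count}
There is an absolute constant $C_0$ with the following property.
Let $K$ satisfy \eqref{Kmin}, let $m\geq1$ be an integer, and put $T_m=\lceil C_0n_*(m+J^5)\rceil$.
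If $x^1,\dots,x^{T_m}$ are regular, then a calm block of level at least $m$ and length at least $2n_*$ ends by iteration $T_m$.
\end{lemma}
\begin{proof}
Suppose not. We bound the total duration of the blocks that begin no later than $T_m$.

\emph{Openings.}
Each completed round either doubles $n$ or more than doubles $M_k$.
By Lemmas \ref{lem:bounded} and \ref{lem:guess}, there are at most
\[
J_0=1+\log_2(2n_*)+\log_2(8R^2/r^2)=O(J)
\]
rounds. The cores of their openings take at most $2n_*J_0^5$ iterations.

\emph{Sweeps.}
For a sweep with guess $n$, let $i_*$ be the least power of two with $i_*\geq\max\{m,2n_*/n\}$.
Block $i_*$ has level at least $m$ and length at least $2n_*$, so block $i_*+1$ does not begin by $T_m$.
The cores of the first $i_*$ blocks take at most $3ni_*\leq6nm+12n_*$ iterations.
Different sweeps have different values of $n$, which are powers of two below $2n_*$.
Thus all sweep cores take at most $24n_*m+12n_*J_0$ iterations.

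\emph{Ramps.}
The slack in a core equals $4^{-\ell}M/(16j^2N)$, where $\ell$ is the level.
If a block with data $(\ell,M,N)$ is followed by one with data $(\ell',M',N')$, the ramp of the latter has at most
\[
\log_2(M'/M)+2\max\{\ell-\ell',0\}+\log_2N
\]
iterations. The first block has no ramp.
The first terms add up to at most $J_0$.
The levels start at $0$ and are nonnegative, so by (P2) their total decrease is at most the number of blocks.
Hence the ramps take at most $J_0$ iterations plus three times the total length of the cores.

The total duration is therefore $O(n_*(m+J^5))$.
These blocks cover the iterations $1,\dots,T_m$, which is a contradiction when $C_0$ is large.
\end{proof}

These lemmas yield the main theorem.

\begin{theorem}\label{thm:main}
Let $f\colon\mathbb R^d\to\mathbb R$ be convex, let $\varphi$ be proper, closed and convex, and let \eqref{problem} have a solution.
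Run AdGD with self-tuned slack and any stepsizes $t_k\in[l_k,u_k]$.
Let $\omega$ be a modulus on $B(x^*,2R)$, and write $J=\log_2(2KR/(\delta r))$.
Then the following statements hold with an absolute constant $C$.
\begin{enumerate}
\item[(a)] The iterates converge to a solution $x^\infty$.
\item[(b)] If $K$ is a condition number at accuracy $0$, then for every $\eta\in(0,R]$,
\[
\|x^k-x^\infty\|\leq\eta\qquad\text{for all}\quad k\geq\frac{CK}{\delta^2}\left(\log\frac R\eta+J^5\right).
\]
\item[(c)] If $K$ is a condition number at accuracy $\varepsilon>0$, then
\[
F(x^k)-F_*\leq\varepsilon\qquad\text{for some}\quad k\leq\frac{CK}{\delta^2}\left(\log\left(2+\frac{R\,\omega(R)}{\varepsilon}\right)+J^5\right).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
(a) The slack is summable, so by Lemma \ref{lem:energy} it suffices to prove $\liminf_kE_k=0$.
Suppose that $E_k>\varepsilon>0$ for all large $k$, and fix a condition number $K$ at accuracy $\varepsilon$.
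Then all late iterates are regular.
The radii of the blocks tend to zero, because each block uses slack at least $\rho^2$.

If there are arbitrarily long calm blocks, Lemma \ref{lem:certificate} gives arbitrarily late iterates with $E_k\leq\varepsilon$, a contradiction.
Otherwise every sweep ends, so there are infinitely many rounds.
Since $M_k$ is bounded, $n\to\infty$, and hence $m_0=0$ in all late rounds.
By \eqref{floor}, the stepsizes in the opening of a late round $j$ add up to at least
\[
\frac{\delta\rho\sqrt N}{3\,\omega(R)}\geq\frac{\delta rj}{12\,\omega(R)}.
\]
Thus $\sum_kt_k=\infty$, which contradicts $\sum_kt_kE_k<\infty$.

(b) All iterates are regular. Put $m=\lceil\log_2(4R/\eta)\rceil$.
By Lemma \ref{lem:count}, a calm block of level at least $m$ and length at least $2n_*$ ends at some $b\leq T_m$.
Lemma \ref{lem:certificate} and $M_k\leq8R^2$ give $V_b\leq4^{-m}R^2/2$.
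By Lemma \ref{lem:guess}, $n<2n_*$ throughout the run, so by (P1) all later blocks have level at least $m$.
By Lemma \ref{lem:bounded}, their total slack is at most $4\cdot4^{-m}R^2$.
Hence \eqref{size} gives, for $k'\geq k\geq b$,
\[
V_k\leq\tfrac52\,4^{-m}R^2,\qquad\|x^{k'}-x^k\|^2\leq14\cdot4^{-m}R^2\leq\eta^2.
\]
Now let $k'\to\infty$.

(c) Put $m=\lceil\log_2(2+R\,\omega(R)/\varepsilon)\rceil$, and suppose that $E_k>\varepsilon$ for all $k\leq T_m$.
These iterates are regular, so Lemma \ref{lem:count} provides a calm block of radius at most $2^{-m}R$ and length at least $2n_*$.
By Lemma \ref{lem:certificate}, it contains an iterate with $E_k\leq2^{-m}R\,\omega(R)\leq\varepsilon$, a contradiction.
\end{proof}

\section{Examples}
Table \ref{table} lists values of $K$ for standard problem classes.
All assumptions are needed only on the ball $B$.
The smoothness assumption concerns $f$ alone, whereas the growth assumption concerns $F=f+\varphi$.

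To verify the entries, let $\omega(h)=Hh^\nu$ and $E=F(x)-F_*$.
Then \eqref{cond} reads
\[
\sqrt K\geq\dist(x,X^*)\,(H/E)^{1/(1+\nu)}.
\]
We insert $\dist(x,X^*)\leq(E/\mu)^{1/p}$ or $\dist(x,X^*)\leq2R$, and use $E>\varepsilon$.

\begin{table}[ht]
\centering
\caption{Condition numbers, where $D=\dist(x,X^*)$ and $\nu\in[0,1]$.
Each entry must be raised to the right side of \eqref{Kmin} if that is larger.}
\label{table}
\begin{tabular}{llll}
\toprule
$\omega(h)$ & Lower bound on $F-F_*$ & $K$ & Theorem \ref{thm:main}\\
\midrule
$2G$ & $\mu D$ & $4G^2/\mu^2$ & (b), (c)\\
$Lh$ & $\mu D^2$ & $L/\mu$ & (b), (c)\\
$Hh^\nu$ & $\mu D^{1+\nu}$ & $(H/\mu)^{2/(1+\nu)}$ & (b), (c)\\
$2G$ & $\mu D^2$ & $4G^2/(\mu\varepsilon)$ & (c)\\
$Hh^\nu$ & $\mu D^p$, $p>1+\nu$ & $(H/\varepsilon)^{2/(1+\nu)}(\varepsilon/\mu)^{2/p}$ & (c)\\
$Hh^\nu$ & none & $4R^2(H/\varepsilon)^{2/(1+\nu)}$ & (c)\\
\bottomrule
\end{tabular}
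\end{table}

\paragraph{Polyhedral problems}
A polyhedral convex function that attains its minimum is sharp \cite{BF}.
The iterates therefore converge linearly for least absolute deviations and for hinge-loss minimization, with or without an $\ell_1$ penalty or polyhedral constraints.
They also converge linearly on the function of Theorem \ref{thm:limit}.

\paragraph{Smooth problems}
The usual guarantee of AdGD is kept without logarithmic factors.
If $\omega(h)=Lh$, then Lemma \ref{lem:step}, Lemma \ref{lem:bounded} and \eqref{best} give
\[
\min_{0\leq k\leq T}E_k\leq\frac{3R^2}{2T\min\{t_0,\delta/(2L)\}}.
\]

\section{Conclusion and Perspective}
The slack of \cite{KY} was introduced to accept more BB stepsizes, and we have shown that it also removes the need for smoothness.
For a prescribed positive, nonincreasing, summable slack, $\sum_k\sqrt{\gamma_k}=\infty$ is the exact condition for solving all problems \eqref{problem}.
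With the self-tuned slack, one stepsize interval adapts to both smoothness and growth, and the iterates converge linearly on sharp problems.

Several limitations remain.
When the rate is sublinear, Theorem \ref{thm:main}(c) concerns the best iterate, which one would identify by function values.
Its logarithmic overhead is then larger than that of the restart schemes in \cite{RG,WG}.
For $\nu>0$ the rates are not accelerated.
The constants in the analysis are large, and we report no numerical experiments.
It would be interesting to obtain last-iterate rates in the sublinear cases and to allow stochastic subgradients.

\appendix
\section{Basic Inequalities for the Proximal Step}
Inequalities of the following kind underlie the analyses in \cite{MM24,LTSP}, and their use with subgradients appears in \cite{OLLTP}.
We include a proof for completeness.

\begin{lemma}\label{lem:basic}
For any positive stepsizes, iteration \eqref{iteration} satisfies \eqref{basic1}, \eqref{basic2} and \eqref{basic3}.
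\end{lemma}
\begin{proof}
For $k\geq1$, optimality in the proximal step gives $v^k:=-s^k/t_{k-1}-g^{k-1}\in\partial\varphi(x^k)$.
Thus $p^k=g^k+v^k\in\partial F(x^k)$.
Convexity gives
\begin{align*}
\langle g^k,x^{k+1}-z\rangle&\geq f(x^k)-f(z)+\langle g^k,s^{k+1}\rangle,\\
\langle v^{k+1},x^{k+1}-z\rangle&\geq\varphi(x^{k+1})-\varphi(z)\geq\varphi(x^k)-\varphi(z)+\langle v^k,s^{k+1}\rangle.
\end{align*}
Therefore
\begin{align*}
\|x^k-z\|^2-\|x^{k+1}-z\|^2&=\|s^{k+1}\|^2+2t_k\langle g^k+v^{k+1},x^{k+1}-z\rangle\\
&\geq2t_kE_k+\|s^{k+1}\|^2+2t_k\langle p^k,s^{k+1}\rangle\geq2t_kE_k-q_k,
\end{align*}
which is \eqref{basic1}.

We have $v^{k+1}-v^k=-s^{k+1}/t_k-p^k$.
Monotonicity of $\partial\varphi$ then gives $\|s^{k+1}\|^2\leq-t_k\langle p^k,s^{k+1}\rangle$, so $\|s^{k+1}\|^2\leq q_k$.
With the definition of $q_0$, this proves \eqref{basic2}.

Finally, $p^k=y^k-s^k/t_{k-1}$ implies
\[
\|p^k\|^2=\|y^k\|^2-\frac{\langle y^k,s^k\rangle}{t_{k-1}}+\frac{\langle p^k,x^{k-1}-x^k\rangle}{t_{k-1}}
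\leq\|y^k\|^2+\frac{E_{k-1}-E_k}{t_{k-1}},
\]
because $\partial f$ is monotone and $p^k\in\partial F(x^k)$.
Multiplication by $t_k^2$ gives \eqref{basic3}.
\end{proof}

\section{Proof of Theorem \ref{thm:limit}}
\begin{proof}
(a) Suppose that $x_2^k>0$ for all $k\leq T$, and consider the steps $0,\dots,T$.
Call step $k$ a \emph{crossing} if $\sign x_1^{k+1}\neq\sign x_1^k$.
Step $0$ is a crossing.
After a crossing $k$ we have $|x_1^{k+1}|\leq t_k$.
Hence the stepsizes that follow it and precede the next crossing add up to at most $t_k$.

Let $k<k'\leq T$ be consecutive crossings.
Then $\|y^{k+1}\|=2$ and $\|s^{k+1}\|^2=1.04\,t_k^2$, so
\[
t_{k+1}\leq\beta_{k+1}\leq0.361\,t_k+0.354\sqrt{\gamma_{k+1}}.
\]
\begin{description}
\item[(Case 1)] If $k'\leq k+3$, then \eqref{theta} gives $t_{k'}\leq\lambda^2t_{k+1}\leq0.95\,t_k+\sqrt{\gamma_{k+1}}$.
\item[(Case 2)] If $k'\geq k+4$, the three steps before $k'$ are not crossings.
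By \eqref{theta}, $t_k\geq(\lambda^{-1}+\lambda^{-2}+\lambda^{-3})\,t_{k'}\geq1.2\,t_{k'}$.
\end{description}
In both cases $t_{k'}\leq0.95\,t_k+\sqrt{\gamma_{k+1}}$.
The stepsizes of the crossings therefore add up to at most $20\sigma$, and $\sum_{k=0}^Tt_k\leq40\sigma$.
It follows that $x_2^{T+1}\geq\zeta-8\sigma>0$, and induction on $T$ proves (a).

(b) The constant $\omega\equiv3$ is a modulus on $\mathbb R^2$, and $\|g^k\|\geq1$.
The sequence $\{\gamma_k\}$ is positive and nonincreasing, so Lemma \ref{lem:step} gives
\[
\|x^{k+1}\|+\|x^k\|\geq\|s^{k+1}\|\geq t_k\geq\min\left\{t_0,\ \frac{c\delta\sqrt{\gamma_k}}3\right\}.
\]
The right side is not summable.
\end{proof}

\end{document}
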